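# Directional Pruning Along the Whole Valley: The Long-Horizon Limit of gRDA

Claude

*Autonomous unpublished manuscript*

## Abstract

Chao, Wang, Xing and Cheng related generalized regularized dual averaging (gRDA) to directional pruning, which shrinks weights along the flat directions of the training loss. Their theorem concerns a fixed training time, at which the pruning threshold vanishes with the learning rate. We describe gRDA up to the much later times at which the threshold is of order one and weights are removed. On a curved valley of minimizers of a nonconvex loss, gRDA follows a unique deterministic path, along which weights may vanish, return and change sign. We prove this with a sharp error bound for every threshold exponent $\mu>1/2$, and this range cannot be enlarged in general. For interpolating models we prove convergence to the path for every $\mu>0$ at a fixed learning rate. Both results cover structured pruning. For analytic networks with squared loss and almost every choice of labels, the $\ell_1$ path exists for all thresholds and converges to a stationary point of the $\ell_1$ norm on the zero-loss set.

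## 1 Introduction

Removing weights from a trained network usually raises the training loss, which must then be repaired by more training. Chao, Wang, Xing and Cheng [1] proposed to avoid the repair by moving the weights only in directions where the loss is flat. Let $w^{SGD}\in\mathbb R^d$ be the minimizer found by stochastic gradient descent (SGD), and let $\Pi_0$ project on the kernel of the Hessian there. Their *directional pruning* at level $\lambda$ is the vector with coordinates

$$\operatorname{sign}(w_j^{SGD})\big[|w_j^{SGD}|-\lambda s_j\big]_+,\qquad s_j=\operatorname{sign}(w_j^{SGD})\big(\Pi_0\operatorname{sign}(w^{SGD})\big)_j. \tag{1}$$

Their Theorem 3.1 states that the gRDA algorithm of Chao and Cheng [2], with learning rate $\gamma\to0$ and at a fixed large time $t$, approximates (1) at level $\lambda_{\gamma,t}=c\sqrt\gamma\,t^\mu$, for $\mu\in(1/2,1)$. Li et al. [3] give the analogous statement for groups of weights.

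These results stop before pruning begins. For fixed $t$ the level $\lambda_{\gamma,t}$ tends to zero, so every weight that is nonzero under gradient flow survives with probability tending to one. Moreover, the assumptions of [1] force every score $s_j$ to be zero (Proposition A.1). To explain sparsity, one must allow nonzero scores and follow the algorithm up to times of order $\gamma^{-1/(2\mu)}$.

### 1.1 The directional pruning path

Over such times the flat directions rotate and the support changes, so a single formula like (1) cannot describe the iterates. We replace it by a path.

Let $\mathcal M$ be a manifold of minimizers. Write $\mathcal P_0(w)$ for its tangent space at $w$, and $\Pi(w)$ for the orthogonal projection on that space. Let $E(w)$ be the subspace of vectors supported on the nonzero coordinates of $w$. We call $w\in\mathcal M$ *regular* if

$$\mathcal P_0(w)+E(w)=\mathbb R^d. \tag{2}$$

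This means that the surviving weights can correct any small departure from the valley. The set $\mathcal M_{\rm reg}$ of regular points is open in $\mathcal M$, and it contains every point of $\mathcal M$ with no zero coordinate. Let $\mathcal S_\lambda$ denote soft-thresholding at level $\lambda$.

**Definition 1.1 (Directional pruning path).** A *path from* $w^*\in\mathcal M_{\rm reg}$ is a locally Lipschitz curve $\hat v(\lambda)$ with $\hat v(0)=w^*$ such that

$$\hat w(\lambda):=\mathcal S_\lambda(\hat v(\lambda))\in\mathcal M_{\rm reg}\ \text{ for all }\lambda,\qquad \Pi(\hat w(\lambda))\,\hat v'(\lambda)=0\ \text{ for a.e. }\lambda. \tag{3}$$

We will show that for almost every $\lambda$,

$$\hat w'=-\operatorname{Proj}_{\mathcal P_0(\hat w)\cap E(\hat w)}\operatorname{sign}(\hat w). \tag{4}$$

Thus the path applies (1) infinitesimally, recomputing the scores on the surviving weights. The variable $\hat v$ decides when a pruned weight returns.

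**Remark 1.2 (Flat valleys).** If $\mathcal M$ is affine, then (3) gives $\hat v-w^*\perp\mathcal P_0$. This is the optimality condition for

$$\hat w(\lambda)=\arg\min_{w\in\mathcal M}\Big\{\tfrac12\|w-w^*\|_2^2+\lambda\|w\|_1\Big\}.$$

Problems of this type describe the limit of linearized Bregman iterations for linear models at a fixed threshold [4]. On a curved valley, (3) cannot be integrated in this way.

### 1.2 Contributions

Our main result, Theorem 3.2, shows that gRDA follows the path at every horizon up to thresholds of order one, with a sharp error bound. It allows nonzero scores, changes of support and sign, and all $\mu>1/2$. Theorem 3.3 treats interpolating models at a fixed learning rate, with the path started at the actual limit of SGD. For smooth networks and generic data we verify the geometric conditions and obtain an exact sparsity guarantee (Section 4.1).

Slow motion along minimizers has been studied for SGD by Li, Wang and Arora [5], using Katzenberger's theory [6], and for weight decay by Boursier, Pesme and Dragomir [7]. We take the two-timescale picture from these works. Their proofs differentiate the limit map of the fast dynamics. For gRDA that map is not smooth where the support changes, so a different argument is needed. Time-varying mirror maps have also been studied for smooth potentials [8]. For soft-thresholding with a varying level, Aloradi et al. [9] prove a one-step descent inequality. To our knowledge, the limit (3) has not been obtained before.

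## 2 The gRDA algorithm

Let $\ell(w)=N^{-1}\sum_{i=1}^Nf(w;Z_i)$ be the training loss, with gradient $G$ and Hessian $H$. Let $i_1,i_2,\dots$ be independent and uniform on $\{1,\dots,N\}$. From a fixed initializer $v_0=w_0$, the algorithm is

$$v_{n+1}=v_n-\gamma\nabla f(w_n;Z_{i_{n+1}}),\qquad w_{n+1}=\mathcal S_{\lambda_{n+1}}(v_{n+1}), \tag{gRDA}$$

where $\lambda_0=0$ and $\lambda_{n+1}=c\sqrt\gamma\,(n\gamma)^\mu$. Setting $c=0$ and keeping the same indices gives the SGD iterates $w_n^{SGD}$. Minibatches are covered by treating each possible minibatch as one sample.

To include the structured algorithm of [3], fix a partition of the coordinates into groups $a$. With $\|\cdot\|$ the Euclidean norm, put

$$R(w)=\sum_a\|w_a\|,\qquad \operatorname{sign}(w)_a=\frac{w_a}{\|w_a\|},\qquad \mathcal S_\lambda(v)_a=(\|v_a\|-\lambda)_+\operatorname{sign}(v)_a,$$

where $0/0=0$. The space $E(w)$ now consists of the vectors supported on the nonzero groups of $w$, and (2) and (3) are unchanged. Singleton groups give the *$\ell_1$ case* of Section 1.

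## 3 Theoretical analysis

Let $w(t)$ be the gradient flow $\dot w=-G(w)$, $w(0)=w_0$. We use the following conditions.

- **(V1)** Each $f(\cdot;Z_i)$ is $C^3$.
- **(V2)** $\mathcal M$ is an embedded $C^2$ submanifold of $\mathbb R^d$. For $w\in\mathcal M$ we have $G(w)=0$, $H(w)\succeq0$ and $\ker H(w)=\mathcal P_0(w)$.
- **(V3)** $w(t)$ converges to a point $w^*\in\mathcal M$ with no zero group.

The path is well defined, with no condition on how or how often the support changes.

**Theorem 3.1 (The path).** Assume (V1) and (V2). From every $w^*\in\mathcal M_{\rm reg}$ there is a unique maximal path, defined on an interval $[0,\Lambda^*)$ with $\Lambda^*>0$. It has the following properties.

(i) Almost everywhere, $\frac{d}{d\lambda}R(\hat w)\le-\|\hat w'\|^2$. In the $\ell_1$ case, equality and (4) hold.

(ii) If $\Lambda^*<\infty$, then $\hat w(\lambda)$ converges to a point outside $\mathcal M_{\rm reg}$ as $\lambda\uparrow\Lambda^*$. In particular, $\Lambda^*=\infty$ if $\mathcal M$ is closed and $\mathcal M=\mathcal M_{\rm reg}$.

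(iii) In the $\ell_1$ case, suppose $\mathcal M=\mathcal M_{\rm reg}$ is closed and real analytic. Then $\hat w$ has finite length. Its limit $w_\infty$ is stationary for $\min_{w\in\mathcal M}\|w\|_1$, meaning that some subgradient of $\|\cdot\|_1$ at $w_\infty$ is orthogonal to $\mathcal P_0(w_\infty)$.

We now state the main result.

**Theorem 3.2 (Directional pruning at long horizons).** Assume (V1)–(V3). Fix $c>0$, $\mu>1/2$ and $0<\Lambda<\Lambda^*$. Let $T=T_\gamma\ge1$ be any horizons with $\lambda_{\gamma,T}=c\sqrt\gamma\,T^\mu\le\Lambda$. Then, as $\gamma\to0$,

$$\max_{n\gamma\le T}\big\|w_n-w(n\gamma)-\big(\hat w(\lambda_n)-w^*\big)\big\|=O_P\Big(\sqrt{\gamma T}+\frac{\lambda_{\gamma,T}}{T}\Big). \tag{5}$$

The bound also holds with $(v_n,\hat v)$ in place of $(w_n,\hat w)$, and with $w_n^{SGD}$ in place of $w(n\gamma)$.

In particular, if $\lambda_{\gamma,T}=\Lambda$ and $n=\lfloor T/\gamma\rfloor$, then

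$$w_n=\hat w(\Lambda)+O_P\big(\gamma^{\min\{2\mu-1,\,2\}/(4\mu)}\big). \tag{6}$$

With probability tending to one, every group with $\|\hat v_a(\Lambda)\|<\Lambda$ is exactly zero in this $w_n$, and every group with $\|\hat v_a(\Lambda)\|>\Lambda$ is nonzero.

Both terms in (5) are necessary, and the conclusion can fail for $\mu\le1/2$ (Section 4.3).

Under interpolation the learning rate need not tend to zero. Call $w\in\mathcal M$ *$\gamma$-stable* if

$$H(w)-\frac{\gamma}{2N}\sum_{i=1}^N\big(\nabla^2f(w;Z_i)\big)^2\quad\text{is positive definite on }\mathcal P_0(w)^\perp. \tag{7}$$

For full-batch gradients, this is the classical condition $\gamma\|H(w)\|<2$. In general it holds if every $\nabla^2f(w;Z_i)$ is positive semidefinite with norm less than $2/\gamma$.

**Theorem 3.3 (Fixed learning rate).** Assume (V1), (V2), and $\nabla f(\cdot;Z_i)=0$ on $\mathcal M$ for every $i$. Fix $\gamma,\mu,\Lambda>0$. Let $\mathcal A$ be the event that SGD converges to a point $w^{SGD}\in\mathcal M_{\rm reg}$ whose path satisfies $\Lambda^*>\Lambda$ and has $\hat w(\lambda)$ $\gamma$-stable for all $\lambda\le\Lambda$. Then, as $c\to0$,

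$$\mathbf 1_{\mathcal A}\max_{n:\lambda_n\le\Lambda}\big\|w_n-w_n^{SGD}-\big(\hat w(\lambda_n)-w^{SGD}\big)\big\|\xrightarrow{P}0.$$

The same holds with $(v_n,\hat v)$ in place of $(w_n,\hat w)$.

The proofs are in Appendix B.

**Remark 3.4 (Recovering formula (1)).** Put $\sigma=\operatorname{sign}(w^*)$ and $\Pi_0=\Pi(w^*)$. Under (V3), $\hat w(\lambda)=w^*-\lambda\Pi_0\sigma+O(\lambda^2)$; see (B.4). If $T\to\infty$ and $\lambda=\lambda_{\gamma,T}\to0$, then Theorem 3.2 gives, at $n=\lfloor T/\gamma\rfloor$,

$$w_n=w_n^{SGD}-\lambda\big\{\Pi_0\sigma+O_P(T^{1/2-\mu}+T^{-1}+\lambda)\big\}.$$

In the $\ell_1$ case this is (1), with random scores that converge in probability to $\sigma_j(\Pi_0\sigma)_j$. These limits may be nonzero. The formula of [1] therefore describes the initial tangent of the path.

**Remark 3.5 (Conditions (V1)–(V3)).** These conditions imply (A1)–(A3) of [1], with $\bar H=H(w^*)$, and we do not use its (A4) or (A5)(ii). Condition (V2) is the usual formalization of a valley [5, 7].

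Some such condition is needed at long horizons. For $\ell(w)=(w-1)^4$ and $w_0=1$, the score equals one. Yet with $N=1$ and $\mu=1$, the error $z_n=1-w_n$ obeys $z_{n+1}=z_n-4\gamma z_n^3+\lambda_{n+1}-\lambda_n$. For small $\gamma$, induction gives $0\le z_n\le(c\sqrt\gamma/4)^{1/3}$ for all $n$, so the weight is never pruned.

## 4 Examples

### 4.1 Deep networks with generic data

Let $h(x;w)$ be a network that is $C^\infty$ in $w$. Take $f(w;Z_i)=\|h(X_i;w)-Y_i\|^2$ and $\mathcal M=\{\ell=0\}$. Part (a) below applies Cooper's use of Sard's theorem [10] to every subnetwork. Part (b) adapts the general position argument for the lasso [11].

**Corollary 4.1.**

(a) For any inputs and Lebesgue-almost all labels, $\mathcal M$ is closed, satisfies (V2), and equals $\mathcal M_{\rm reg}$. Hence $\Lambda^*=\infty$ from every starting point. If $h$ is analytic in $w$, as with tanh, softplus or GELU activations, then Theorem 3.1(iii) applies.

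(b) In the $\ell_1$ case, suppose the input $x\in\mathbb R^p$ enters only through a fully connected first layer $Wx$, and $p>N$. For almost all inputs there is $\chi>0$, depending only on the inputs, with the following property. Take labels as in (a), assume (V3), and let $\mu>1/2$ and $\Lambda>2\|w^*\|_1/\chi$. Then the iterate in (6) satisfies $\ell(w_n)\xrightarrow{P}0$. With probability tending to one, each row of its first layer has at most $N$ nonzero entries.

*Proof.* (a) Let $F(w)=(h(X_i;w))_{i\le N}$. By Sard's theorem, almost every label vector $Y$ is a regular value of the restriction of $F$ to each of the finitely many coordinate subspaces. For such $Y$ and $w\in\mathcal M=F^{-1}(Y)$, the Jacobian $J$ of $F$ is surjective already on $E(w)$. So $\mathcal M$ is a closed manifold, analytic if $F$ is, with tangent space $\ker J$, and (2) holds. On $\mathcal M$ we have $H=2J^\top J/N$, which gives (V2).

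(b) Let $\mathcal X$ be the span of the inputs. For a set $A$ of $N+1$ coordinates, let $\mathcal X_A$ be its restriction to $A$. Define $\chi=\min\operatorname{dist}(\xi,\mathcal X_A)$, over all such $A$ and all $\xi\in\{\pm1\}^A$. Each determinant $\det[X_{1,A},\dots,X_{N,A},\xi]$ is a nonzero polynomial in the inputs, so $\chi>0$ almost everywhere.

Changing a row of $W$ by a vector orthogonal to $\mathcal X$ leaves $F$ unchanged. By (3), each first-layer row of $\hat v(\Lambda)-w^*$ therefore lies in $\mathcal X$. Suppose $|\hat v_j(\Lambda)|\ge\Lambda$ on a set $A$ of $N+1$ entries of one row. Then $\hat v_A=\hat w_A+\Lambda\xi$ for a sign vector $\xi$, and Theorem 3.1(i) gives

$$\Lambda\chi\le\|\hat w(\Lambda)-w^*\|\le2\|w^*\|_1.$$

This contradicts the choice of $\Lambda$. Now apply Theorem 3.2. ∎

### 4.2 A weight that is pruned and returns

Take $\ell(w)=(w_1+2w_2-3)^2$ and $w_0=w^*=(5,-1)$. Direct substitution in (3) verifies the following path.

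| Range of $\lambda$ | $\hat w(\lambda)$ | $\hat v'(\lambda)$ |
|---|---|---|
| $[0,5/3]$ | $(5-6\lambda/5,\ -1+3\lambda/5)$ | $-(1,2)/5$ |
| $[5/3,5]$ | $(3,0)$ | $(1,2)$ |
| $[5,25/2]$ | $(5-2\lambda/5,\ -1+\lambda/5)$ | $3(1,2)/5$ |
| $[25/2,\infty)$ | $(0,3/2)$ | $(1,2)/2$ |

The second weight is pruned, returns with the opposite sign, and finally replaces the first. The loss is zero throughout, and the endpoint minimizes $\|w\|_1$ on $\mathcal M$. Formula (1) agrees with the path only up to $\lambda=5/3$. For $\lambda\ge25/6$ it gives the zero vector, whose loss is $9$.

### 4.3 Sharpness

Take $f(w;Z)=\frac12(w_1-1)^2+Zw_2$ with $Z=\pm1$, $w_0=(1,1)$ and $\Lambda<1$. The gradient flow is constant, and $\hat w(\lambda)=(1,1-\lambda)$ on $[0,\Lambda]$. Let $n=\lfloor T/\gamma\rfloor$.

The error $z_k=1-w_{k,1}$ satisfies $z_{k+1}=(1-\gamma)z_k+\lambda_{k+1}-\lambda_k$. Keeping only the last $\lfloor1/(2\gamma)\rfloor$ increments shows that $z_n$ is at least a positive constant times $\lambda_{\gamma,T}/T$.

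The second coordinate is $w_{n,2}=\mathcal S_{\lambda_n}\big(1-\gamma\sum_{k\le n}Z_{i_k}\big)$. For $\mu>1/2$, its error divided by $\sqrt{\gamma T}$ is asymptotically standard normal. Thus both terms in (5) occur.

Now let $\lambda_{\gamma,T}=\Lambda$. If $\mu=1/2$, then $\gamma T=(\Lambda/c)^2$, and $w_{n,2}$ has a nondegenerate limit law. If $\mu<1/2$, then $|w_{n,2}|\to\infty$ in probability.

## 5 Discussion and future work

When the threshold is of order one, gRDA prunes along the valley and keeps updating its direction. This explains how it can produce exact zeros while its excess training loss tends to zero.

The analysis needs a smooth loss and a finite minimizer. It therefore excludes ReLU networks and the diverging weights of separable classification. The constants depend on the loss, the dimension and $\Lambda$, and Theorem 3.3 gives no rate. We leave open the behavior at nonregular points, the general random limit at $\mu=1/2$, and the limit $n\to\infty$ with both $\gamma$ and $c$ fixed.

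## References

[1] S.-K. Chao, Z. Wang, Y. Xing and G. Cheng. Directional pruning of deep neural networks. NeurIPS, 2020. arXiv:2006.09358.

[2] S.-K. Chao and G. Cheng. A generalization of regularized dual averaging and its dynamics. arXiv:1909.10072, 2019.

[3] Y. Li, X. Liu, Y. Shao, Q. Wang and Y. Geng. Structured directional pruning via perturbation orthogonal projection. arXiv:2107.05328, 2021.

[4] J.-F. Cai, S. Osher and Z. Shen. Convergence of the linearized Bregman iteration for $\ell_1$-norm minimization. Mathematics of Computation 78, 2009.

[5] Z. Li, T. Wang and S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022. arXiv:2110.06914.

[6] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Annals of Probability 19, 1991.

[7] E. Boursier, S. Pesme and R.-A. Dragomir. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. NeurIPS, 2025. arXiv:2505.20172.

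[8] T. Jacobs and R. Burkholz. Mask in the mirror: Implicit sparsification. ICLR, 2025. arXiv:2408.09966.

[9] A. Aloradi, T. Roith, E. A. P. Habets and D. Tenbrinck. Adaptive regularization for sparsity control in Bregman-based optimizers. arXiv:2605.07892, 2026.

[10] Y. Cooper. The loss landscape of overparameterized neural networks. arXiv:1804.10200, 2018.

[11] R. J. Tibshirani. The lasso problem and uniqueness. Electronic Journal of Statistics 7, 2013.

[12] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In Les Équations aux Dérivées Partielles, CNRS, 1963.

[13] A. M. Davie. Differential equations driven by rough paths: An approach via discrete approximation. Applied Mathematics Research eXpress, 2008.

# APPENDIX

## A The scores under the earlier assumptions

Let $\Phi$ solve $\partial_t\Phi(t,s)=-H(w(t))\Phi(t,s)$ with $\Phi(s,s)=I$. The assumptions of [1] include the following.

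- (A3) $\int_0^\infty\|H(w(s))-\bar H\|\,ds<\infty$, where $\bar H\succeq0$ and $\Pi_0$ projects on $\ker\bar H$.
- (A4) $\int_0^ts^{\mu-1}\Phi(t,s)\operatorname{sign}(w(s))\,ds=o(t^\mu)$.
- (A5) After a finite time, gradient flow and SGD have the same constant sign vector $\sigma$.

**Proposition A.1.** These three conditions imply $\Pi_0\sigma=0$, and hence $s_j=0$ for every $j$.

*Proof.* Put $a(s)=\int_s^\infty\|H(w(u))-\bar H\|\,du$. Variation of constants gives

$$\Phi(t,s)=e^{-\bar H(t-s)}-\int_s^te^{-\bar H(t-u)}\big(H(w(u))-\bar H\big)\Phi(u,s)\,du.$$

By Gronwall's inequality, $\|\Phi(t,s)\|\le e^{a(0)}$. Therefore $\|\Pi_0\Phi(t,s)-\Pi_0\|\le e^{a(0)}a(s)$, which tends to zero as $s\to\infty$. Multiplying the integral in (A4) by $\mu t^{-\mu}\Pi_0$ thus gives a vector that converges to $\Pi_0\sigma$. By (A4), this limit is zero. ∎

## B Proofs of the theorems

### B.1 Preliminary results

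We use three standard properties of thresholding.

- **(S1)** $\mathcal S_\lambda$ is the gradient of the convex function $\frac12\|\mathcal S_\lambda(\cdot)\|^2$, and $\|\mathcal S_\lambda v-\mathcal S_\lambda v'\|^2\le\langle\mathcal S_\lambda v-\mathcal S_\lambda v',v-v'\rangle$.
- **(S2)** $\|\mathcal S_\lambda v-\mathcal S_{\lambda'}v'\|\le\|v-v'\|+\sqrt d\,|\lambda-\lambda'|$.
- **(S3)** If $u=\mathcal S_\lambda v$, then $v-u\in\lambda\,\partial R(u)$. In particular, $v_a=u_a+\lambda\operatorname{sign}(u)_a$ whenever $u_a\ne0$.

Fix a compact set $\mathcal K\subset\mathcal M_{\rm reg}$ and a finite upper bound $\Lambda'$ for all thresholds. Constants $C$ may depend on these and on the loss. Let $U_r=\{u:\operatorname{dist}(u,\mathcal K)\le r\}$.

For small $r_0\le1$, the nearest-point projection $\pi$ on $\mathcal M$ is $C^1$ near $U_{r_0}$. For $u\in U_{r_0}$ put

$$\delta(u)=\|u-\pi(u)\|,\qquad\Pi(u)=\Pi(\pi(u)),\qquad Q(u)=I-\Pi(u).$$

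The map $\Pi$ is Lipschitz on $U_{r_0}$. For $u,u'\in U_{r_0}$,

$$\Big|\,\|Q(u)(u'-\pi(u))\|-\delta(u')\,\Big|\le C\|u'-\pi(u)\|^2. \tag{B.1}$$

To see this, let $z=\pi(u)$ and $z'=\pi(u')$, and write

$$Q(z)(u'-z)=(u'-z')+\big(Q(z)-Q(z')\big)(u'-z')+Q(z)(z'-z).$$

The last term is $O(\|z'-z\|^2)$ because $\mathcal M$ is $C^2$. Also $\|u'-z'\|\le\|u'-z\|$ and $\|z'-z\|\le2\|u'-z\|$, and (B.1) follows.

The first lemma says that, near the valley, a change in $v$ is controlled by its tangential part. It takes the place of differentiability.

**Lemma B.1 (Error bound).** There are $r\in(0,r_0/2)$ and $C,\kappa>0$ such that the following hold whenever $u=\mathcal S_\lambda v\in U_r$.

(a) If $\|v'-v\|+|\lambda'-\lambda|\le r$, then $u'=\mathcal S_{\lambda'}v'\in U_{r_0}$ and

$$\|v'-v\|\le C\big(\|\Pi(u)(v'-v)\|+\delta(u)+\delta(u')+|\lambda'-\lambda|\big).$$

(b) Let $z=\pi(u)$, and define $\phi(q)=\frac12\|\mathcal S_\lambda(v+q)\|^2-\langle z,q\rangle$ for $q\in\mathcal P_0(z)^\perp$. This function is convex, with 1-Lipschitz gradient

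$$\nabla\phi(q)=Q(z)\big(\mathcal S_\lambda(v+q)-z\big).$$

It is $\kappa$-strongly convex on $\|q\|\le r$. If $\delta(u)<\kappa r/2$, it has a global minimizer of norm at most $\delta(u)/\kappa$.

In the $\ell_1$ case the constants do not depend on $\Lambda'$.

*Proof.* For $z_0\in\mathcal K$, let $D$ be the projection on $E(z_0)$. By (2) and continuity, there is a ball around $z_0$ on which the nonzero groups of $z_0$ stay away from zero and

$$\|x\|\le C\big(\|Dx\|+\|\Pi(u)x\|\big)\quad\text{for all }x\in\mathbb R^d. \tag{B.2}$$

Cover $\mathcal K$ by finitely many such open balls. If $r$ is small, $u$ and all the thresholded points in the statement lie in one of them. On that ball $D\operatorname{sign}(\cdot)$ is Lipschitz, and in the $\ell_1$ case it is constant. So (S3) gives

$$\|D(v'-v)\|\le C\big(\|u'-u\|+|\lambda'-\lambda|\big), \tag{B.3}$$

and likewise for any other pair of points whose thresholded images lie in the ball.

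For (a), let $b$ be the sum in parentheses in the claimed bound. Put $x=v'-v$ and $y=\mathcal S_\lambda v'-u$. By (B.2), (B.3) and (S2), $\|x\|\le C(b+\|y\|)$. By (B.1) and (S2), $\|Q(u)y\|\le C(b+\|x\|^2)$. Using (S1) and $\|y\|\le\|x\|$, we get

$$\|y\|^2\le\langle y,x\rangle\le\|y\|\,\|\Pi(u)x\|+\|Q(u)y\|\,\|x\|\le C\|x\|\big(b+\|x\|^2\big).$$

Hence $\|x\|^2\le C(b^2+b\|x\|+r\|x\|^2)$. For small $r$ this gives $\|x\|\le Cb$.

For (b), convexity and the gradient formula follow from (S1). For normal vectors $q,q'$ of norm at most $r$, (B.2) and (B.3) give

$$\|q-q'\|\le C\|\mathcal S_\lambda(v+q)-\mathcal S_\lambda(v+q')\|.$$

Together with (S1), this proves strong convexity. Finally, $\|\nabla\phi(0)\|=\delta(u)$. If this is less than $\kappa r/2$, then $\phi>\phi(0)$ on the sphere of radius $r$. So a global minimizer lies inside the ball, and strong convexity bounds its norm by $\delta(u)/\kappa$. ∎

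Applying (a) to difference quotients of a path shows that $\|\hat v'\|\le C$ almost everywhere while $\hat w\in\mathcal K$. Thus $\hat v$ and $\hat w$ are Lipschitz there, with constants independent of the particular path.

For a sequence $x_k$ we write $\Delta x_k=x_{k+1}-x_k$.

**Lemma B.2 (Stability).** Let $\hat v$ be a path on $[0,\Lambda']$ with $\hat w\in\mathcal K$. For each $V$ there are $\varepsilon_V,C_V>0$, independent of the path, with the following property. Let $l_0\le\dots\le l_K$ be thresholds, let $u_k=\mathcal S_{l_k}x_k\in U_{r_0}$, and put

$$\mathcal E=\|x_0-\hat v(l_0)\|+\max_k\delta(u_k)+\max_k\Big\|\sum_{j<k}\Pi(u_j)\Delta x_j\Big\|+\sum_k(\Delta l_k)^2.$$

Suppose $\sum_k\|\Delta x_k\|\le V$, and suppose that $\mathcal E$ and all $\|\Delta x_k\|+\Delta l_k$ are at most $\varepsilon_V$. Then $\max_k\|x_k-\hat v(l_k)\|\le C_V\mathcal E$.

*Proof.* Put $e_k=x_k-\hat v(l_k)$ and $\hat\Pi_k=\Pi(\hat w(l_k))$. By (3) and the Lipschitz bounds, $\hat\Pi_k(\hat v(l_{k+1})-\hat v(l_k))=O((\Delta l_k)^2)$. Also $\|\hat\Pi_k-\Pi(u_k)\|\le C\|e_k\|$. Therefore

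$$\hat\Pi_{k+1}e_{k+1}-\hat\Pi_ke_k=\Pi(u_k)\Delta x_k+O\big(\Delta l_k\|e_{k+1}\|+\|\Delta x_k\|\,\|e_k\|+(\Delta l_k)^2\big).$$

Suppose inductively that $\|e_j\|\le r/2$ for $j<k$. Small steps ensure $\|e_k\|\le r$. Summing the last display and applying Lemma B.1(a) at $\hat v(l_k)$ gives

$$\|e_k\|\le C\mathcal E+C\sum_{j<k}\big(\Delta l_j\|e_{j+1}\|+\|\Delta x_j\|\,\|e_j\|\big).$$

The term $C\Delta l_{k-1}\|e_k\|$ can be absorbed on the left. The discrete Gronwall inequality then gives $\|e_k\|\le Ce^{C(V+\Lambda')}\mathcal E$. For small $\varepsilon_V$ this is at most $r/2$, which closes the induction. ∎

The next lemma keeps the algorithm near the valley. Let $\mathcal F_n$ be generated by $i_1,\dots,i_n$, and let $\mathcal B$ be a fixed ball containing $U_{r_0}$. While $w_n\in\mathcal B$, we can write

$$v_{n+1}=v_n-\gamma G_n(w_n)-\gamma\zeta_n$$

in either of two ways.

- **Case I (small $\gamma$).** Take $G_n=G$ and $\zeta_n=\big(\nabla f(w_n;Z_{i_{n+1}})-G(w_n)\big)\mathbf 1\{w_n\in\mathcal B\}$. The $\zeta_n$ are bounded martingale differences.
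- **Case II (interpolation, fixed $\gamma$).** Take $G_n=\nabla f(\cdot;Z_{i_{n+1}})$ and $\zeta_n=0$. Here we assume that every point of $\mathcal K$ is $\gamma$-stable.

In both cases $G_n$ vanishes on $\mathcal M$. Its derivative $H_n(z)$ at $z\in\mathcal M$ is symmetric and annihilates $\mathcal P_0(z)$, so $H_n=QH_nQ$. After shrinking $r_0$, there is $\alpha>0$ such that $H-\frac\gamma2\mathbb EH_n^2\succeq\alpha Q$ on $\pi(U_{r_0})$. In Case I, $\alpha$ is independent of small $\gamma$.

**Lemma B.3 (One block).** There are $\tau\ge1$ and $\delta_*,C>0$, independent of $c$ and, in Case I, of $\gamma$, with the following property. Let $B=\lceil\tau/\gamma\rceil$, fix $m$ with $\lambda_{m+B}\le\Lambda'$, and put

$$\delta=\delta(w_m),\qquad\eta=\lambda_{m+B}-\lambda_m+\max_{m\le n\le m+B}\Big\|\gamma\sum_{i=m}^{n-1}\zeta_i\Big\|.$$

On the event $\{w_m\in U_r,\ \delta\le\delta_*,\ \eta\le\delta_*\}$:

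(i) $\|v_n-v_m\|+\|w_n-w_m\|\le C(\delta+\eta)$ and $w_n\in U_{r_0}$ for $m\le n\le m+B$;

(ii) $\big\|\Pi(w_m)\big(v_{m+B}-v_m+\gamma\sum_{i=m}^{m+B-1}\zeta_i\big)\big\|\le C(\delta+\eta)^2$;

(iii) $\delta(w_{m+B})\le\theta\delta+C\eta$.

Here $\theta\ge0$ is a random variable with $\mathbb E[\theta^2\mid\mathcal F_m]\le1/4$. In Case I, $\theta\le1/2$.

*Proof.* Choose $\tau\ge1$ so that $\kappa^{-1}e^{-2\alpha\kappa\tau}\le1/16$. Constants below may depend on $\tau$, and $\delta_*$ is chosen last. Let $z=\pi(w_m)$.

While the iterates stay in $U_{r_0}$,

$$\|G_n(w_n)\|\le C\|w_n-z\|\le C\big(\delta+\eta+\|v_n-v_m\|\big).$$

Gronwall's inequality gives the bound in (i). For small $\delta_*$, that bound prevents an exit from $U_{r_0}$. Taylor's formula now gives

$$G_n(w_n)=H_n(z)(w_n-z)+O((\delta+\eta)^2).$$

Since $\Pi(z)H_n(z)=0$, summing proves (ii).

For (iii), take $\phi$ from Lemma B.1(b) at $(v_m,\lambda_m)$, and define normal vectors

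$$q_m=0,\qquad q_{n+1}=q_n-\gamma H_n(z)\nabla\phi(q_n).$$

Note that $H_n(z)\nabla\phi(q)=H_n(z)(\mathcal S_{\lambda_m}(v_m+q)-z)$. By the Taylor expansion, (S2) and Gronwall's inequality, throughout the block

$$\|q_n\|\le C\delta\le r,\qquad\|v_n-v_m-q_n\|\le C(\eta+\delta^2).$$

The first of these bounds does not use the condition on $\eta$. Since $\nabla\phi$ is 1-Lipschitz,

$$\mathbb E[\phi(q_{n+1})\mid\mathcal F_n]\le\phi(q_n)-\gamma\alpha\|\nabla\phi(q_n)\|^2.$$

On the ball of radius $r$ we have $2\kappa(\phi-\min\phi)\le\|\nabla\phi\|^2\le2(\phi-\min\phi)$. Consequently

$$\mathbb E\big[\|\nabla\phi(q_{m+B})\|^2\mid\mathcal F_m\big]\le\kappa^{-1}e^{-2\alpha\kappa\tau}\delta^2\le\delta^2/16.$$

By (B.1), $\delta(w_{m+B})\le\|\nabla\phi(q_{m+B})\|+C(\eta+\delta^2)$. Choose $\delta_*$ with $C\delta_*\le1/4$. Set $\theta=\|\nabla\phi(q_{m+B})\|/\delta+1/4$ when $w_m\in U_r$ and $0<\delta\le\delta_*$, and $\theta=0$ otherwise. This proves (iii) and the moment bound. In Case I the $q_n$ are $\mathcal F_m$-measurable, so $\theta\le1/2$. ∎

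### B.2 Proof of Theorem 3.1

**Step 1: Local existence.** Start from any $(x_0,l_0)$ with $u_0=\mathcal S_{l_0}x_0\in\mathcal M_{\rm reg}$, and take $\mathcal K=\{u_0\}$. For a small mesh $\omega$, put $l_k=l_0+k\omega$. Let $\Delta x_k$ be the minimizer in Lemma B.1(b) at $(x_k,l_k)$, and let $u_k=\mathcal S_{l_k}x_k$.

Then $\|\Delta x_k\|\le\delta(u_k)/\kappa$ and $Q(u_k)(\mathcal S_{l_k}x_{k+1}-\pi(u_k))=0$. By (B.1) and (S2),

$$\delta(u_{k+1})\le C\delta(u_k)^2+\sqrt d\,\omega.$$

By induction, $\delta(u_k)\le2\sqrt d\,\omega$ and $\|\Delta x_k\|\le C\omega$. The points $u_k$ therefore stay in $U_r$ on an interval of thresholds whose length does not depend on $\omega$.

The piecewise linear interpolants of $x_k$ are uniformly Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weakly in $L^2$. Since $\Pi(u_k)\Delta x_k=0$ and $\delta(u_k)=O(\omega)$, the limit satisfies (3) on a sufficiently short interval.

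**Step 2: Uniqueness.** Given two paths from $w^*$ on a common compact interval, let $\mathcal K$ contain both curves $\hat w$. Sample one path on a mesh $\omega$ and compare it with the other by Lemma B.2. The variation is bounded and $\mathcal E=O(\omega)$, so the paths coincide. Hence there is a unique maximal path.

**Step 3: Proof of (i) and (ii).** For almost every $\lambda$, we have $\hat w'\in\mathcal P_0(\hat w)\cap E(\hat w)$, because the derivative of a Lipschitz function vanishes almost everywhere on its zero set. On nonzero groups, (S3) gives

$$\hat v_a'=\hat w_a'+\operatorname{sign}(\hat w)_a+\lambda J_a\hat w_a',$$

where $J_a\succeq0$ is the Hessian of the Euclidean norm at $\hat w_a$. Since $\hat v'\perp\mathcal P_0(\hat w)$, pairing with $\hat w'$ gives the inequality in (i). In the $\ell_1$ case $J_a=0$, so equality holds. Pairing with an arbitrary vector of $\mathcal P_0(\hat w)\cap E(\hat w)$ then gives (4).

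By (i), $\int\|\hat w'\|^2\le R(w^*)$. So if $\Lambda^*<\infty$, then $\hat w$ has a limit at $\Lambda^*$. If that limit were in $\mathcal M_{\rm reg}$, the curve would lie in a compact subset of $\mathcal M_{\rm reg}$. Then $\hat v$ would be Lipschitz up to $\Lambda^*$, and Step 1 would extend it. This proves (ii).

**Step 4: Proof of (iii).** The curve $\hat w$ stays in the compact set $\mathcal K=\mathcal M\cap\{R\le R(w^*)\}$. Let $R_\infty=\lim R(\hat w(\lambda))$ and $\psi(\lambda)=R(\hat w(\lambda))-R_\infty$.

For $\xi\in\{0,\pm1\}^d$, condition (2) shows that $\mathcal M$ meets $E(\xi)$ transversally. So $\mathcal M\cap E(\xi)$ is a closed analytic manifold with tangent spaces $\mathcal P_0\cap E(\xi)$.

The Łojasiewicz inequality [12] states that near any zero of a real analytic function $F$, we have $|F|^\vartheta\le C\|\nabla F\|$ for some $\vartheta\in[1/2,1)$. Apply it to $F=\langle\xi,\cdot\rangle-R_\infty$ on each of these finitely many manifolds. By compactness, common constants work at all of their points in $\mathcal K$ where $|F|$ is small. With $\xi=\operatorname{sign}(\hat w)$, (4) gives $\psi^\vartheta\le C\|\hat w'\|$ for almost all large $\lambda$.

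Since $\psi'=-\|\hat w'\|^2$, we obtain $\|\hat w'\|\le-C(\psi^{1-\vartheta})'$ while $\psi>0$. If $\psi$ reaches zero, $\hat w$ is constant afterwards. Thus $\hat w$ has finite length and a limit $w_\infty$.

In the $\ell_1$ case the bound $\|\hat v'\|\le C$ holds on all of $[0,\infty)$. Therefore

$$\Pi(w_\infty)\big(\hat v(\lambda)-w^*\big)=\int_0^\lambda\big(\Pi(w_\infty)-\Pi(\hat w(s))\big)\hat v'(s)\,ds=o(\lambda).$$

By (S3), $(\hat v-\hat w)/\lambda\in\partial R(\hat w)$. Any limit point of these bounded vectors lies in $\partial R(w_\infty)$ and is orthogonal to $\mathcal P_0(w_\infty)$. ∎

### B.3 Proof of Theorem 3.2

Choose $\Lambda'\in(\Lambda,\Lambda^*)$ and $\mathcal K=\hat w([0,\Lambda'])$. Use Case I, with $\mathcal B$ also containing the unit neighborhood of the gradient flow. Put

$$\sigma=\operatorname{sign}(w^*),\quad\Pi_0=\Pi(w^*),\quad Q_0=I-\Pi_0,\quad\bar H=H(w^*),\quad\epsilon_T=\sqrt\gamma\,T^{\max\{1/2,\,\mu-1\}}.$$

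The rate in (5) is of order $\epsilon_T$. Since $T\le C\gamma^{-1/(2\mu)}$ and $\mu>1/2$, we have $\epsilon_T\to0$.

We first record two facts. By (V2), near $w^*$ both $\ell-\ell(w^*)$ and $\|G\|^2$ are comparable to $\delta^2$. Along the gradient flow they therefore decay exponentially, and $\|w(t)-w^*\|\le Ce^{-\beta t}$ for some $\beta>0$. We take $\beta$ no larger than any positive eigenvalue of $\bar H$.

Next, as $\lambda\to0$, (3) gives $\Pi_0(\hat v-w^*)=O(\lambda^2)$, and (B.1) gives $Q_0(\hat w-w^*)=O(\lambda^2)$. By (S3), $\hat v-\hat w=\lambda\sigma+O(\lambda^2)$. Hence

$$\hat w(\lambda)=w^*-\lambda\Pi_0\sigma+O(\lambda^2),\qquad\hat v(\lambda)=w^*+\lambda Q_0\sigma+O(\lambda^2). \tag{B.4}$$

**Step 1: Reaching the valley.** Let $t_1=\beta^{-1}\log(1/\gamma)$ and $T_1=\min\{T,t_1\}$. For small $\gamma$ and $n\gamma\le T_1$, we have $\lambda_n\le\gamma^{1/3}$. Put

$$e_n=v_n-w(n\gamma)-\lambda_nQ_0\sigma.$$

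For small $\lambda$ and every $v$,

$$\|\mathcal S_\lambda v-v+\lambda\sigma\|\le C\lambda\|v-w^*\|.$$

Near $w^*$ this holds because the sign map is Lipschitz there. Elsewhere it holds because the left side is at most $2\sqrt d\,\lambda$. So, as long as $\|e_n\|\le\gamma^{1/3}$,

$$w_n-w(n\gamma)=e_n-\lambda_n\Pi_0\sigma+O\big(\lambda_ne^{-\beta n\gamma}+\gamma^{2/3}\big). \tag{B.5}$$

Expand $G(w_n)-G(w(n\gamma))$, using $\bar H\Pi_0=0$. Since the local Euler error of the gradient flow is $O(\gamma^2)$, we get

$$e_{n+1}=(I-\gamma\bar H)e_n-\gamma\zeta_n-\Delta\lambda_nQ_0\sigma+\gamma\,O\big(e^{-\beta n\gamma}(\|e_n\|+\lambda_n)+\gamma^{2/3}\big).$$

Solve this recursion from $e_0=0$, using $0\preceq I-\gamma\bar H\preceq I$. The forcing terms contribute as follows.

- By summation by parts in an eigenbasis of $\bar H$, the noise contributes at most $C\max_{n\gamma\le T_1}\|\gamma\sum_{i<n}\zeta_i\|$. By Doob's inequality this is $O_P(\sqrt{\gamma T_1})$.
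- The threshold increments contribute at most $C\sum_{i<n}(1-\gamma\beta)^{n-1-i}\Delta\lambda_i\le C\epsilon_{T_1}$. Indeed, the threshold grows by at most $C\epsilon_{T_1}$ in each unit of time.
- The remainders not involving $e_n$ contribute $O(\sqrt\gamma+\gamma^{2/3}t_1)=O(\sqrt\gamma)$.

Since $\sum_n\gamma e^{-\beta n\gamma}\le C$, Gronwall's inequality gives $\max\|e_n\|=O_P(\epsilon_{T_1})$, up to and including the first index with $\|e_n\|>\gamma^{1/3}$. As $\epsilon_{T_1}=o(\gamma^{1/3})$, with probability tending to one there is no such index.

By (B.4) and (B.5), this proves (5) for both $w_n$ and $v_n$ on $[0,T_1]$, with error $O_P(\epsilon_{T_1})$. From now on assume $T>t_1$.

**Step 2: Staying near the valley.** Let $n_k=\lfloor t_1/\gamma\rfloor+kB$, and let $K\le T$ be the first index with $n_K\gamma\ge T$. Write $(x_k,u_k,l_k)=(v_{n_k},w_{n_k},\lambda_{n_k})$, and put

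$$\rho=\sqrt{\gamma\log(1/\gamma)}+\sqrt\gamma\,T^{\mu-1}.$$

For some $a>0$ and all small $\gamma$,

$$\rho\le C\epsilon_T,\qquad T\rho^2\le\gamma^a,\qquad\Delta l_k\le C\rho,\qquad\sum_{k<K}(\Delta l_k)^2\le C\gamma T^{2\mu-1}. \tag{B.6}$$

The second bound uses $T\le C\gamma^{-1/(2\mu)}$ and $\mu>1/2$. The last follows from Cauchy–Schwarz and integration of $t^{2\mu-2}$. In particular, $l_K\le\Lambda'$ for small $\gamma$.

Set $\Pi=0$ outside $U_{r_0}$, and define the martingale

$$W_k=-\gamma\sum_{j<k}\Pi(u_j)\sum_{n_j\le n<n_{j+1}}\zeta_n.$$

Fix $\varepsilon>0$, and let constants depend on $\varepsilon$ from now on. For small $\gamma$, the following hold together with probability at least $1-\varepsilon$.

- $\|x_0-\hat v(l_0)\|\le C\rho$. This follows from Step 1 and $\epsilon_{t_1}\le C\rho$.
- $\max_{k\le K}\|W_k\|\le C\sqrt{\gamma T}$, by Doob's inequality.
- Every block has $\eta\le C\rho$, and $\|W_j-W_i\|\le C\rho\sqrt{j-i}$ for all $i<j\le K$. This follows from Azuma's inequality and a union bound over a number of events that is polynomial in $1/\gamma$.

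The rest of the argument is deterministic on this event. Let $K'$ be the first $k\le K$ with $u_k\notin U_r$, or $K$ if there is none. By Lemma B.3 and induction, $u_k\in U_{r_0}$ and $\delta(u_k)\le C\rho$ for $k\le K'$. For $k<K'$ we also have

$$\|\Delta x_k\|\le C\rho,\qquad\Pi(u_k)\Delta x_k=\Delta W_k+O(\rho^2). \tag{B.7}$$

**Step 3: Merging blocks.** The total variation of $(x_k)$ may diverge as $\gamma\to0$, so Lemma B.2 does not yet apply. We pass to a coarser grid by a dyadic induction in the style of Davie [13]. Define

$$L=\lceil K^2\rho^2\rceil,\qquad\Omega_{ij}=\rho^2(j-i)+(l_j-l_i)^2,\qquad A_{ij}=\Pi(u_i)(x_j-x_i)-(W_j-W_i).$$

By (B.6), $L\le K$. Consider any family of non-overlapping intervals $[i,j]\subset[0,K]$, each of length at most $L$. Cauchy–Schwarz, (B.6) and $\gamma T^{2\mu}\le C$ give

$$\sum\Omega_{ij}\le K\rho^2+C(1+T^2\rho^2)\gamma T^{2\mu-1}\le CT\rho^2\le C\gamma^a. \tag{B.8}$$

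We claim that there are constants $C_1\ge1$ and $C_2$ such that, for $0\le m\le\lceil\log_2L\rceil$ and $i<j\le K'$ with $j-i\le\min\{L,2^m\}$,

$$\|x_j-x_i\|\le C_1\sqrt{\Omega_{ij}},\qquad\|A_{ij}\|\le C_2(m+1)\Omega_{ij}. \tag{B.9}$$

For $m=0$ this is (B.7). For the induction step, split $[i,j]$ at a point $k$ into two intervals of length at most $2^{m-1}$. Then

$$A_{ij}=A_{ik}+A_{kj}+\big(\Pi(u_i)-\Pi(u_k)\big)(x_j-x_k).$$

Since $\Omega_{ik}+\Omega_{kj}\le\Omega_{ij}$, the induction hypothesis and (S2) give $\|A_{ij}\|\le(C_2m+CC_1^2)\Omega_{ij}$. This proves the second bound if $C_2\ge CC_1^2$.

The induction hypothesis also gives $\|x_j-x_i\|\le2C_1\sqrt{\Omega_{ij}}$, which tends to zero by (B.8). So Lemma B.1(a) applies at $x_i$ and yields

$$\|x_j-x_i\|\le C\big(\sqrt{\Omega_{ij}}+C_2(m+1)\Omega_{ij}\big),$$

with $C$ independent of $C_1$ and $C_2$. Choose first $C_1\ge2C$ and then $C_2$. Since $m=O(\log(1/\gamma))$, (B.8) gives $C_2(m+1)\sqrt{\Omega_{ij}}\le1$ for small $\gamma$. This proves (B.9).

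**Step 4: Comparison with the path.** Fix $k\le K'$. Take the grid consisting of $k$ and the multiples of $L$ in $[0,k]$. It has at most $2K/L$ intervals. By (B.9), the variation of $x$ along this grid is at most

$$C_1\big(2K\rho/\sqrt L+\Lambda'\big)\le C_1(2+\Lambda').$$

Its individual steps tend to zero by (B.8). By Step 2, (B.8) and (B.9), the quantity $\mathcal E$ of Lemma B.2 for this grid satisfies

$$\mathcal E\le C\big(\rho+\sqrt{\gamma T}+T\rho^2\log(2L)\big).$$

We bound the last term in two cases.

- If $T^{\mu-1}\ge\sqrt{\log(1/\gamma)}$, then $T\rho\le2\sqrt\gamma\,T^\mu\le C$. Hence $L\le C$, and the term is $O(\rho)$.
- Otherwise the term is $O(\gamma T\log^2(1/\gamma))$, which is $O(\sqrt{\gamma T})$ by (B.6).

So $\mathcal E\le C\epsilon_T$, and Lemma B.2 gives $\|x_k-\hat v(l_k)\|\le C\epsilon_T$ for all $k\le K'$. In particular $u_{K'}\in U_r$, so $K'=K$.

Within a block, the iterates and the path move by $O(\rho)$. For $n\ge n_0$ we have $\|w(n\gamma)-w^*\|=O(\gamma)$. This proves (5) for $v_n$ and, by (S2), for $w_n$.

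The proof used only upper bounds on the thresholds and their increments. Running it with all thresholds equal to zero, and the same $T$, gives $\max_{n\gamma\le T}\|w_n^{SGD}-w(n\gamma)\|=O_P(\epsilon_T)$. This yields the version with SGD.

Finally, substituting $T=(\Lambda/(c\sqrt\gamma))^{1/\mu}$ gives (6). The statement about zeros follows from $v_n\xrightarrow{P}\hat v(\Lambda)$ and $\lambda_n\to\Lambda$. ∎

### B.4 Proof of Theorem 3.3

**Step 1: Localization.** The regular $\gamma$-stable points form an open subset of $\mathcal M$. Take a compact exhaustion of this subset and a sequence $\Lambda'\downarrow\Lambda$. Then $\mathcal A$ is an increasing union of events $\mathcal A'$, on each of which $\hat w([0,\Lambda'])$ lies in a fixed compact set $\mathcal K$ of such points. These events are measurable. Indeed, by the uniform Lipschitz bound and uniqueness, the corresponding starting points form a closed set on which the path varies continuously. It suffices to prove the result on one $\mathcal A'$. We use Case II.

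Fix $\varepsilon>0$ and $0<b<\min\{r,\delta_*\}$. Choose a deterministic $n_0$ such that, outside an event of probability $\varepsilon$, on $\mathcal A'$ we have

$$\sup_{n\ge n_0}\|w_n^{SGD}-w^{SGD}\|\le b/2. \tag{B.10}$$

As $c\to0$, both $v_n$ and $w_n$ converge to $w_n^{SGD}$ for $n\le n_0$. The convergence is uniform over the finitely many choices of $i_1,\dots,i_{n_0}$. This proves the claim for $n\le n_0$.

Put $n_k=n_0+kB$, and define $x_k,u_k,l_k$ as in Section B.3. Let $K$ be the first index with $l_K>\Lambda$. Then

$$\omega_c:=\max_{k<K}\Delta l_k=O\big(c^{\min\{1,1/\mu\}}\big).$$

For small $c$, we therefore have $l_K\le\Lambda'$ and $\omega_c\le\delta_*$. For small $c$, (B.10) also implies $\|x_0-\hat v(l_0)\|\le b$. It then implies the $\mathcal F_{n_0}$-measurable event $I=\{u_0\in U_r,\ \delta(u_0)\le b\}$.

**Step 2: Moment bounds.** Let $K'$ be the first $k\le K$ with $u_k\notin U_r$ or $\delta(u_k)>\delta_*$, or $K$ if there is none. Put $\delta_k=\delta(u_k)$ on $I\cap\{k\le K'\}$, and $\delta_k=0$ otherwise. These variables are adapted, and their definition does not involve $\mathcal A'$. Lemma B.3(iii) gives

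$$\|\delta_{k+1}\|_{L^2}\le\tfrac12\|\delta_k\|_{L^2}+C\Delta l_k.$$

Summing this inequality, and then its square, gives

$$\mathbb E\sum_k\delta_k\le C,\qquad\mathbb E\sum_k\delta_k^2\le C(b^2+\omega_c).$$

The constants do not depend on $b$, $n_0$ or $c$. By Markov's inequality, outside an event of probability $2\varepsilon$, each sum is at most its bound divided by $\varepsilon$.

**Step 3: Comparison with the path.** Work on $\mathcal A'$, outside the exceptional events of Steps 1 and 2. By Lemma B.3(i) and (ii), the sequence $x_0,\dots,x_{K'}$ has variation at most a constant $C_\varepsilon$. Its steps and its error $\mathcal E$ are at most $C_\varepsilon\sqrt{b^2+\omega_c}$.

Lemma B.2 is deterministic and uniform over paths in $\mathcal K$, so it applies to the random path from $w^{SGD}$. For small $b$ and $c$ it gives

$$\max_{k\le K'}\|x_k-\hat v(l_k)\|\le C_\varepsilon'\sqrt{b^2+\omega_c}<\min\{r,\delta_*\}.$$

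Thus $K'=K$. Lemma B.3(i) extends the estimate, with a larger constant, to the steps inside each block, and (S2) transfers it to $w_n$.

Together with (B.10), this bounds both maxima in the theorem by $C_\varepsilon''\sqrt{b^2+\omega_c}$ on $\mathcal A'$, outside an event of probability $3\varepsilon$. Let $c\to0$, then $b\to0$, and finally $\varepsilon\to0$. ∎
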